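# Seeded Nearest Neighbors: Which deterministic missingness patterns permit non-linear matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recommender systems, panel studies and mobile health trials, many entries of the data matrix can never be observed. Existing guarantees for non-linear latent factor models need this pattern to be random, or need the rows to overlap heavily. Here we allow an arbitrary fixed pattern, together with an unknown Hölder latent function, dependent latent factors, noise, and further missingness not at random. Viewing the pattern as a bipartite graph with sides of comparable size, we prove the following. (1) Consistent completion that withstands the loss of any vanishing fraction of rows and columns is possible if and only if, after every such loss, the degrees diverge and one component contains almost all vertices. (2) A pattern with linear minimum degree permits consistent completion if and only if its vertex connectivity diverges. If it has no sparse cut and the factors are uniform, the oracle non-parametric rate is attainable. (3) Connectivity can be dropped exactly when the latent function has no symmetry, which is the generic case.

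## 1 Introduction

Latent factor models describe a noisy and incomplete $n\times m$ matrix through hidden features of its rows and columns:

$$X_{i,j}=\begin{cases}\theta_{i,j}+\epsilon_{i,j}&\text{if }A_{i,j}=1,\\ *&\text{if }A_{i,j}=0,\end{cases}\qquad \theta_{i,j}=f(u_i,v_j).$$

The function $f$ and the factors $u_i,v_j$ are unknown, and the goal is to estimate all of $\Theta=(\theta_{i,j})$. Some entries are missing with probability one, because a user had not yet enrolled or an item was not on offer. We call the set of remaining entries the *mask*, and we ask which masks permit completion.

For unknown non-linear $f$, most of the theory assumes random sampling (Li et al., 2020; Borgs et al., 2022; Dwivedi et al., 2022). Mukherjee and Chakrabarti (2019) study an extension of neighborhood smoothing to partially observed networks numerically. Our starting point is the work of Sadhukhan, Paul and Dwivedi (2024), who argue that two-sided nearest neighbors (TS-NN) retains the oracle rate when some entries are missing deterministically. Their bound requires every pair of rows, and every pair of columns, to overlap. It also assumes that the neighborhoods built by the algorithm are well observed, and their example of a valid mask consists of independent coin flips. This leaves open how much deterministic missingness the model itself can tolerate.

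More is known for low-rank matrices. A large spectral gap suffices (Heiman et al., 2014; Bhojanapalli and Jain, 2014), and so do suitable fully observed blocks (Agarwal et al., 2023). Chen, Xi and Yu (2024) show that effective resistance governs additive matrices. Garamvölgyi et al. (2025) prove that a generic noiseless rank-$r$ matrix is determined by any $Cr^3$-connected mask. Chatterjee (2020) characterizes stable recovery of worst-case low-rank matrices: the graph limit of the masks must be non-zero almost everywhere. That condition excludes sparse masks and masks with a large missing block, and he asks for sparse and non-asymptotic theories. We give such a theory for random factors, with no rank assumption.

**Our contributions.** Completion fails for two evident reasons: many rows or columns have boundedly many entries, or the mask falls into large disconnected pieces. Our main result, Theorem 3, says that up to deleting a vanishing fraction of rows and columns, *there is no other obstruction*. No overlap, density, regularity or spectral gap is needed. Theorems 4 and 6 remove the qualification about deletions, for dense masks and for generic $f$ respectively. Theorem 5 gives the oracle rate on every mask without sparse cuts. The results are statistical, and our general estimator does not run in polynomial time.

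**Organization.** Section 2 states the model and Section 3 the algorithm. Section 4 gives the guarantees and Section 5 applies them to examples. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $N=n+m$. The mask is a bipartite graph $G$ whose vertex set $V$ consists of the rows and the columns. We write $G-Z$ for $G$ with the vertices in $Z$ deleted, and $\mathrm{dist}$ for graph distance, which may be infinite. We set $\|T\|_G^2=\sum_{(i,j)\in G}T_{i,j}^2$. The collections of row and column factors are $\mathcal U$ and $\mathcal V$. Positive constants $c,C$ may change between appearances. They may depend on the fixed model parameters, but not on the size of the matrix.

## 2 Problem set-up

The mask $G$ is fixed and known. The following assumptions hold throughout.

**Assumption 1 (Non-linear factor model).** The function $f:[0,1]^{d_1}\times[0,1]^{d_2}\to[-1,1]$ satisfies $|f(x)-f(x')|\le L\|x-x'\|_\infty^\lambda$, where $\lambda\in(0,1]$ and $L>0$.

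We call this class $\mathcal F$ and put $d=\max(d_1,d_2)$.

**Assumption 2 (Row and column latent factors).** Given all the other factors, the law of each factor is at least $c_0$ times Lebesgue measure on its cube, where $c_0\in(0,1]$.

Independent uniform factors satisfy this with $c_0=1$. The assumption also allows dependent factors, and it allows the law of a factor to vary with its position in the mask.

**Assumption 3 (Missingness and noise).** Given $\mathcal U,\mathcal V$, the pairs $(A_{i,j},\epsilon_{i,j})$ are independent. Off the mask, $A_{i,j}=0$. On the mask, for some $p,\sigma>0$ and all real $s$,

$$\mathbb P(A_{i,j}=1\mid\mathcal U,\mathcal V)\ge p,\qquad \mathbb E[e^{s\epsilon_{i,j}}\mid\mathcal U,\mathcal V,A_{i,j}]\le e^{s^2\sigma^2/2}.$$

The observation probabilities are unknown and may depend arbitrarily on the factors. Our loss and minimax risk are

$$\mathrm{MSE}=\frac1{nm}\sum_{i,j}(\widehat\theta_{i,j}-\theta_{i,j})^2,\qquad \mathcal R(G)=\inf_{\widehat\Theta}\sup\mathbb E[\mathrm{MSE}].$$

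The supremum is over all models satisfying Assumptions 1–3 with the given parameters.

## 3 Algorithm

On a general mask, two rows may share no column, so their distance cannot be estimated directly. Seeded nearest neighbors (Seeded-NN) instead guesses discretized factors on a small set of vertices and compares the guesses by pairwise tests. Exhaustive guessing on a sample comes from approximation algorithms (Arora et al., 1999; Fotakis et al., 2016), and selection by tests goes back to Le Cam and to Birgé (1983). We use correspondences as in the Gromov–Hausdorff distance and its extension to networks (Chowdhury and Mémoli, 2017). The new step is to attach a correspondence between two guesses to each vertex and to test whether it changes along edges.

The inputs are an integer $k$, an accuracy $h>0$, and a *seed set* $S\subset V$. This is a set such that every vertex outside it has at least $k^{15}$ neighbors in it. Put

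$$t=|S|+\lceil e^{-k}N\rceil,\qquad \nu=k^{25}t,\qquad \kappa=k^{26}t.$$

The powers of $k$ have not been optimized. For $x\notin S$ and a set $T$ of seeds adjacent to $x$, let $\bar X_x(T)$ be the average of the observed entries between $x$ and $T$, or zero if there are none.

**Hypotheses.** A hypothesis $H=(g,\zeta)$ consists of a table $g:[k]^2\to[-1,1]\cap k^{-1}\mathbb Z$ and a labeling $\zeta:S\to[k]$. A vertex $x$ is *rich* for $H$ if $x\notin S$ and each label is carried by at least $k^{11}$ seeds adjacent to $x$. We call $H$ *admissible* if all but at most $t$ vertices are rich.

**Comparing two hypotheses.** Fix an ordered pair $H=(g,\zeta)$, $H'=(g',\zeta')$. The *distortion* of two relations $P,Q\subset[k]^2$ is

$$\mathrm{dis}(P,Q)=\max_{(a,a')\in P,\ (b,b')\in Q}|g(a,b)-g'(a',b')|,$$

taken to be zero if either is empty. A relation is a *correspondence* if both of its projections are onto. We call two related labels *partners*.

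Consider only vertices that are rich for both hypotheses. Let $S_x(a,a')$ be the set of seeds adjacent to $x$ on which $(\zeta,\zeta')=(a,a')$.

- For a row $i$, let $Q_i=\{(b,b'):|S_i(b,b')|\ge k^7\}$. Let $P_i$ be the largest relation with $\mathrm{dis}(P_i,Q_i)\le4h$. We say that $i$ *resembles* $a$ if $|\bar X_i(S_i(b,b'))-g(a,b)|\le2h$ for all $(b,b')\in Q_i$.
- For a column $j$, let $P_j=\{(a,a'):|S_j(a,a')|\ge k^7\}$. Let $Q_j$ be the largest relation with $\mathrm{dis}(P_j,Q_j)\le4h$. We say that $j$ *resembles* $b$ if $|\bar X_j(S_j(a,a'))-g(a,b)|\le2h$ for all $(a,a')\in P_j$.

By richness and the pigeonhole principle, $Q_i$ and $P_j$ are correspondences. The pair $(H,H')$ can have two kinds of *conflict*, each carrying a score $W$.

- A *vertex conflict* is a row $i$ for which some label $a$ is the first coordinate of no pair in $P_i$. Its score is $W=\mathbb I[i\text{ resembles }a]$. Columns are treated in the same way, using $Q_j$.
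- An *edge conflict* is an edge $(i,j)$ of $G$ with $\mathrm{dis}(P_i,Q_j)>40h$. Fix $(a,a')\in P_i$, $(b,b')\in Q_j$ and a sign $s$ with $s(g(a,b)-g'(a',b'))>40h$. Let $\mu$ be the midpoint of these two table values. The score is
$$W=\mathbb I[i\text{ resembles }a,\ j\text{ resembles }b]\;A_{i,j}\;s(X_{i,j}-\mu).$$

The conflicts, and all choices of labels and families, are fixed without looking at the data. The algorithm has three steps.

1. For each ordered pair $(H,H')$ of admissible hypotheses that has $\nu$ vertex-disjoint conflicts, fix one such family. Discard $H'$ if the average score is at least $k^{-9}$, and discard $H$ otherwise.
2. Choose an admissible $\widehat H=(\widehat g,\widehat\zeta)$ that was never discarded. If there is none, output zero.
3. Give each row $i$ the label of its nearest neighbor among the rows of the table:
$$\widehat z_i\in\arg\min_a\max_b\big|\bar X_i(\{y\in S:y\sim i,\ \widehat\zeta(y)=b\})-\widehat g(a,b)\big|.$$
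Label the columns in the same way, and output $\widehat\theta_{i,j}=\widehat g(\widehat z_i,\widehat z_j)$.

## 4 Theoretical guarantees

### 4.1 Non-asymptotic guarantees for an arbitrary mask

We use a fault-tolerant version of the separation distance of Gromov (1999). Let $\Delta(\kappa,\alpha)$ be the maximum of $\mathrm{dist}_{G-Z}(I,J)$ over all $Z$ with $|Z|\le\kappa$, all sets $I$ of at least $\alpha n$ rows outside $Z$, and all sets $J$ of at least $\alpha m$ columns outside $Z$.

**Theorem 1.** *There is a universal $k_0$ with the following property. Suppose*

$$k\ge\max\{k_0,1/c_0,1/p,\sigma\},\qquad h\ge\max\{1/k,\ 4Lk^{-\lambda/d}\}.\tag{1}$$

*Then with probability at least $1-3e^{-k}$, Seeded-NN satisfies both statements below.*

*(a) There is a set $Z$ with $|Z|\le\kappa$ such that, for all rows $i$ and columns $j$ outside $Z$,*

$$|\widehat\theta_{i,j}-\theta_{i,j}|\le70h\cdot\mathrm{dist}_{G-Z}(i,j).$$

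*(b) For every $\alpha\in(0,1)$,*

$$\mathrm{MSE}\le C\Big(h^2\Delta(\kappa,\alpha)^2+\alpha^{\frac{2\lambda}{2\lambda+d_1+d_2}}+\frac{\kappa}{\min(n,m)}\Big).$$

The proof is in Appendix A. Part (b) handles sparse masks, where typical vertices can be far apart although large sets are close.

**Corollary 1.** *Let $m=\Theta(n)$ and let $G$ have minimum degree $D\ge1$. Suppose that for some $\varphi\in(0,1]$, every vertex set $B$ with $|B|\le N/2$ has at least $\varphi|B|$ neighbors outside $B$. Then $\mathcal R(G)\le C\varphi^{-2}D^{-c}$.*

The proof is in Appendix B. For the lower bounds, recall that effective resistance is given by

$$\frac1{\mathrm{Res}(i,j)}=\min\Big\{\sum_{(x,y)\in G}(\psi_x-\psi_y)^2:\ \psi_i-\psi_j=1\Big\}.$$

It is at least $1/\min(\deg i,\deg j)$, and it is infinite between different components.

**Theorem 2.** *Let the factors be independent and uniform, let the noise be $\mathcal N(0,\sigma^2)$, and let every entry of the mask be observed.*

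*(a) There is an $f\in\mathcal F$ such that, for every mask, estimator and entry,*

$$\mathbb E(\widehat\theta_{i,j}-\theta_{i,j})^2\ge c\min\{1,\mathrm{Res}(i,j)\}.$$

*(b) For each $K\ge0$ there is an $f\in\mathcal F$ for which this error is at least $c(K+1)^{-4}$ whenever $i$ and $j$ can be separated by deleting $K$ other vertices.*

The proof is in Appendix C. Part (a) adapts the potential arguments of Abbe et al. (2018) and Chen, Xi and Yu (2024).

### 4.2 Asymptotic characterization

Consider a sequence of masks with $m=\Theta(n)$ and $n\to\infty$. Call it *completable* if $\mathcal R(G)\to0$. We use two conditions.

- **(Deg)** For every fixed $D$, only $o(N)$ vertices have degree at most $D$.
- **(Con)** The largest component has $N-o(N)$ vertices.

A property holds *robustly* if it holds for $G-Z$ whenever $|Z|=o(N)$. A robustly completable design is thus one that survives the attrition of any negligible set of rows and columns.

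The *default tuning* of Seeded-NN depends only on $G$. Take the largest $k$ such that all but at most $N/k^{30}$ vertices have degree at least $k^{50}$. Take $h=1/\log k$ and a smallest seed set.

**Theorem 3 (Main result).**

*(a) Every completable sequence satisfies (Deg) and (Con).*

*(b) If (Deg) holds and (Con) holds robustly, then Seeded-NN with the default tuning has $\sup\mathbb E[\mathrm{MSE}]\to0$.*

*(c) A sequence of masks is robustly completable if and only if (Deg) and (Con) hold robustly.*

The proof is in Appendix D. The degrees may diverge arbitrarily slowly and may be very uneven. The criterion is the same for all values of $\lambda,L,d_1,d_2,c_0,p,\sigma$, and the estimator uses none of them.

### 4.3 Dense masks

For dense masks, robustness is not needed. Recall that the vertex connectivity of $G$ is the least number of vertices whose deletion disconnects it.

**Theorem 4.** *Fix $\beta>0$. If $G$ has minimum degree at least $\beta N$ and vertex connectivity $K$, then*

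$$c(K+1)^{-4}\le\mathcal R(G)\le C(K+1)^{-c},$$

*with constants that may depend on $\beta$. In particular, such masks are completable if and only if $K\to\infty$.*

The proof is in Appendix E. When the mask has no sparse cut, its missing entries cost only a constant factor.

**Theorem 5.** *Fix $\beta>0$. Let the factors be independent and uniform, $m=\Theta(n)$, and $|d_1-d_2|<2\lambda$. Suppose that at least $\beta|B||V\setminus B|$ edges leave every vertex set $B$. Then a constrained least squares estimator, which uses $\lambda,L,d_1,d_2$, satisfies*

$$\mathbb E[\mathrm{MSE}]\le C\Big((nm)^{-\frac{2\lambda}{2\lambda+d_1+d_2}}+\frac{\log N}{N}\Big).$$

The proof is in Appendix F. The first term is the oracle rate considered by Sadhukhan et al. (2024), and it dominates unless $\lambda=d_1=d_2=1$. The theorem covers masks in which most pairs of rows have no common column.

### 4.4 Functions that need no connectivity

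A *symmetry* of $f$ is a pair of correspondences, $P$ on $[0,1]^{d_1}$ and $Q$ on $[0,1]^{d_2}$, such that

$$f(u,v)=f(u',v')\quad\text{for all }(u,u')\in P,\ (v,v')\in Q.$$

We call $f$ *rigid* if every symmetry has $f(u,\cdot)=f(u',\cdot)$ for all $(u,u')\in P$.

**Theorem 6.** *Fix $f\in\mathcal F$ and let $m=\Theta(n)$.*

*(a) If $f$ is rigid, Seeded-NN with the default tuning has $\mathbb E[\mathrm{MSE}]\to0$ on every sequence satisfying (Deg), connected or not.*

*(b) If $f$ depends on both of its arguments and (Deg) fails, no estimator is consistent in the setting of Theorem 2.*

*(c) Suppose $f$ is not rigid and $c_0\le1/3$. On the mask made of two equal diagonal blocks, no estimator is consistent under every factor law allowed by Assumption 2.*

*(d) The rigid functions form a dense $G_\delta$ subset of $\mathcal F$ in the uniform metric.*

The proof is in Appendix G. For a generic latent function, (Deg) alone is therefore necessary and sufficient.

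**Remark.** Symmetries preserve $\max_vf(u,v)$. Hence $f$ is rigid whenever $d_1=1$ and $f$ is strictly increasing in $u$. This includes the function used in the simulations of Sadhukhan et al. (2024).

## 5 Examples

**Two cohorts.** Take two complete $\frac n2\times\frac n2$ diagonal blocks. Add $K$ entries in one off-diagonal block, in distinct rows and columns. Rows from different cohorts share at most one column, so TS-NN cannot estimate their distance. By Theorem 4, the mask is completable exactly when $K\to\infty$, however slowly.

**Sparse designs.** Corollary 1 covers all masks with diverging minimum degree and vertex expansion bounded below. These include masks in which no two rows share more than one column.

**Rotating panels.** Let $m=n$, and let row $i$ be available in column $j$ when $|i-j|\le w$. For rigid $f$, any $w\to\infty$ suffices. A linear potential gives $\mathrm{Res}(i,j)\ge c(i-j)^2/(nw^3)$, so the mask is not completable over all of $\mathcal F$ when $w=O(n^{1/3})$. Corollary 1 gives completability for $w\ge n^{1-c}$, and Theorem 5 applies when $w=\Theta(n)$.

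## 6 Discussion

Up to negligible attrition, we have determined which masks permit completion of every Hölder latent function. We have also determined which functions can be completed from every mask with diverging degrees.

Two questions remain open. The first concerns sparse masks that satisfy (Con), but not robustly. Rotating panels show that both outcomes occur there, and we have no exact criterion covering all non-rigid $f$. The second concerns efficiency. Under (Deg), Seeded-NN takes time $e^{o(N)}$, and the exponents in Corollary 1 and Theorem 4 are not claimed to be sharp.

## Appendix A. Proof of Theorem 1

We use $k\ge k_0$ to absorb numerical constants. We also use the Chernoff bound: a sum of independent indicators with mean at least $M$ falls below $M/2$ with probability at most $e^{-M/8}$.

Partition each latent cube into $k$ cells of volume at least $1/(2k)$ and diameter at most $2k^{-1/d}$. In dimension $d_1$, this is done by taking $\lfloor k^{1/d_1}\rfloor^{d_1}$ equal subcubes and slicing them as evenly as possible into $k$ pieces in total. Let $z_x$ be the cell containing the factor of vertex $x$. By Assumption 2,

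$$\mathbb P(z_x=a\mid\text{any collection of other factors})\ge c_0/(2k)\ge k^{-3}.\tag{2}$$

By (1), rounding gives a table $g^*$ that is within $h$ of $f$ on every product of cells. The *true hypothesis* is $H^*=(g^*,z|_S)$. The total number of hypotheses is $(2k+1)^{k^2}k^{|S|}\le e^{2k^3t}$.

Distances between rows, or between columns, of a table are taken in the supremum norm.

**Lemma 1 (Correspondences).**

*(i) If $P,Q$ are correspondences, then for any relations $P_1,Q_1$,*

$$\mathrm{dis}(P_1,Q_1)\le\mathrm{dis}(P,Q_1)+\mathrm{dis}(P,Q)+\mathrm{dis}(P_1,Q).$$

*(ii) Let $Q$ be a correspondence and let $(a,a'),(a_1,a_1')\in P$. The distance between rows $a,a_1$ of $g$ and the distance between rows $a',a_1'$ of $g'$ differ by at most $2\,\mathrm{dis}(P,Q)$. The analogous statement holds for columns.*

*Proof.* For (i), take $(a,a')\in P_1$ and $(b,b')\in Q_1$. Choose $(a,a'')\in P$ and $(b'',b')\in Q$. Apply the triangle inequality along

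$$g(a,b),\quad g'(a'',b'),\quad g(a,b''),\quad g'(a',b').$$

For (ii), compare $g(a,b)-g(a_1,b)$ with $g'(a',b')-g'(a_1',b')$ for $(b,b')\in Q$. Every $b$ and every $b'$ occurs in such a pair. ∎

Let $x\notin S$ and let $T$ be a set of seeds adjacent to $x$. Call $(x,T)$ *good* if at least $p|T|/2$ of its entries are observed and their average noise is at most $h$ in absolute value.

**Lemma 2 (Local averages).** *If $|T|\ge k^7$, then given $\mathcal U,\mathcal V$, the pair $(x,T)$ fails to be good with probability at most $e^{-k}/k^2$.*

*Proof.* The Chernoff and sub-Gaussian bounds give a failure probability of at most

$$e^{-p|T|/8}+2e^{-p|T|h^2/(4\sigma^2)}\le3e^{-k^2/8}.\qquad∎$$

**Lemma 3 (Tests).** *Given the factors of the seeds, each test in Step 1 that involves $H^*$ discards it with probability at most $2e^{-k^4t}$.*

*Proof.* Condition first on all factors. The scores of disjoint conflicts use disjoint sets of entries, because no conflict contains a seed. Hence they are independent. Each score is a term ranging over an interval of length at most 2, plus conditionally sub-Gaussian noise. It is therefore sub-Gaussian about its mean, with variance proxy $1+\sigma^2\le2k^2$.

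Call $x$ *accurate* if all the sets used to define resemblance at $x$ are good. By Lemma 2, this fails with probability at most $e^{-k}$. For an edge conflict, independence gives

$$\mathbb E[W]=\mathbb P(i\text{ resembles }a,\ j\text{ resembles }b)\;\mathbb P(A_{i,j}=1)\;s(\theta_{i,j}-\mu),\tag{3}$$

and $|\theta_{i,j}-\mu|\le2$.

*Case $H'=H^*$.* An accurate row $i$ has $|\bar X_i(S_i(b,b'))-g'(z_i,b')|\le2h$ for all $(b,b')\in Q_i$. If it also resembles $a$, then $(a,z_i)\in P_i$. Columns behave in the same way. A vertex conflict therefore has mean score at most $e^{-k}$.

Now take an edge conflict. Suppose both ends are accurate and resemble their prescribed labels. Then $(a,z_i)$ and $(a,a')$ both lie in $P_i$, so rows $z_i$ and $a'$ of $g'$ are within $8h$ by Lemma 1(ii). So are columns $z_j$ and $b'$. Thus $|\theta_{i,j}-g'(a',b')|\le17h$, which forces $s(\theta_{i,j}-\mu)<0$.

So either the last factor in (3) is negative or the first is at most $2e^{-k}$. Every mean score is therefore at most $4e^{-k}\le\frac12k^{-9}$.

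*Case $H=H^*$.* An accurate vertex $x$ resembles $z_x$. For each conflict, let $F$ be the event that its vertices have the prescribed labels as their true labels. On $F$, a vertex conflict has mean score at least $1-e^{-k}$, and an edge conflict has mean score at least $(1-2e^{-k})\,19ph$. Both are at least $k^{-2}$.

Off $F$, vertex scores are non-negative. For an edge, suppose again that both ends are accurate and resemble their prescribed labels. Since $i$ resembles both $a$ and $z_i$, these rows of $g$ are within $4h$. So are columns $b$ and $z_j$. Thus $|\theta_{i,j}-g(a,b)|\le9h$ and $s(\theta_{i,j}-\mu)>0$. By (3), the mean score is at least $-4e^{-k}$.

Reveal the labels one conflict at a time. By (2), given the seeds' factors, the number of events $F$ that occur stochastically dominates $\mathrm{Bin}(\nu,k^{-6})$. It is at least $\nu k^{-6}/2$, except with probability $e^{-\nu k^{-6}/8}\le e^{-k^4t}$. The average mean score is then at least $\frac12k^{-8}-4e^{-k}\ge\frac32k^{-9}$.

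In either case, discarding $H^*$ requires a one-sided deviation of $\frac12k^{-9}$ in the average score. This has probability at most $\exp(-\nu/(16k^{20}))\le e^{-k^4t}$. ∎

**The good event.** Each of the following three statements fails with probability at most $e^{-k}$.

1. *$H^*$ is admissible.* By (2) and the Chernoff bound, a non-seed fails to be rich with probability at most $ke^{-k^{12}/8}\le e^{-2k}$. Apply Markov's inequality.
2. *$H^*$ is never discarded.* Apply Lemma 3 to at most $2e^{2k^3t}$ tests.
3. *For every hypothesis, at most $(2+k^4)t$ rich vertices have a set in Step 3 that is not good.* For a fixed hypothesis, these events are conditionally independent, and by Lemma 2 their number $Y$ has mean at most $t$. Hence $\mathbb Ee^Y\le e^{2t}$. Apply Markov's inequality and a union bound.

Assume that all three hold. Then no test was run between $H^*$ and $\widehat H$ in either order, since each test discards one of its two hypotheses. For each order, take a maximal disjoint family of conflicts. Both families have fewer than $\nu$ members.

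Let $Z$ consist of the vertices of these families, the vertices that fail to be rich for $H^*$ or for $\widehat H$, and the vertices counted in statement 3 for $\widehat H$. Then

$$|Z|\le4\nu+2t+(2+k^4)t\le\kappa.$$

From now on, all relations refer to the pair $(H^*,\widehat H)$. Put $\delta(i,j)=\mathrm{dis}(P_i,Q_j)$. By maximality of the two families,

$$P_x\text{ and }Q_x\text{ are correspondences with }\mathrm{dis}(P_x,Q_x)\le4h\quad\text{for all }x\notin Z,\tag{4}$$

and $\delta(i,j)\le40h$ on every edge of $G-Z$. Lemma 1(i) gives $\delta(i,j)\le\delta(i,j')+\delta(i',j')+\delta(i',j)$. By induction along a path,

$$\delta(i,j)\le40h\cdot\mathrm{dist}_{G-Z}(i,j).\tag{5}$$

**Proof of (a).** Take a row $i\notin Z$ and a pair $(z_i,a')\in P_i$. Fix $b'$, and let $T$ be the set of seeds adjacent to $i$ that $\widehat\zeta$ labels $b'$. At least $k^{10}/2$ of its entries are observed.

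Fewer than $k^8$ seeds $y\in T$ have $(z_y,b')\notin Q_i$. All the others satisfy $|\theta_{i,y}-\widehat g(a',b')|\le5h$. Therefore

$$|\bar X_i(T)-\widehat g(a',b')|\le5h+4k^{-2}+h\le7h.$$

By Step 3, rows $\widehat z_i$ and $a'$ of $\widehat g$ are within $14h$. The same argument applies to columns, so

$$|\widehat\theta_{i,j}-\theta_{i,j}|\le\delta(i,j)+29h\qquad(i,j\notin Z).\tag{6}$$

Together with (5), this proves (a).

**Proof of (b).** We may assume $Z\ne V$. Write $\Delta=\Delta(\kappa,\alpha)\ge1$. Fix an integer $r\ge1$ and put $\varepsilon=Lr^{-\lambda}+2h$.

By Hölder continuity, the rows and columns of $g^*$ have $\varepsilon$-nets of sizes at most $r^{d_1}$ and $r^{d_2}$. Transport the column net through any one $Q_x$ in (4). By Lemma 1(ii), this gives an $(\varepsilon+8h)$-net of the columns of $\widehat g$.

Take $a$ in the row net of $g^*$ and $b'$ in the column net of $\widehat g$. For $i,j\notin Z$, choose $(a,a_i')\in P_i$ and $(b_j,b')\in Q_j$, and set

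$$\phi_i=\widehat g(a_i',b'),\qquad\psi_j=g^*(a,b_j).$$

Then $|\phi_i-\psi_j|\le\delta(i,j)$.

Call a row $i$ *extreme* if $\{i'\notin Z:\phi_{i'}\ge\phi_i\}$ or $\{i'\notin Z:\phi_{i'}\le\phi_i\}$ has fewer than $\alpha n$ elements. Define extreme columns likewise. There are at most $2\alpha n$ extreme rows and $2\alpha m$ extreme columns.

Suppose neither $i$ nor $j$ is extreme. Then some $i',j'$ within distance $\Delta$ in $G-Z$ satisfy $\phi_{i'}\ge\phi_i$ and $\psi_{j'}\le\psi_j$. By (5), $\phi_i-\psi_j\le40h\Delta$. By symmetry, $|\phi_i-\psi_j|\le40h\Delta$.

Now suppose that $i$ and $j$ are extreme for no pair of net points. Given $(a_1,a_1')\in P_i$ and $(b_1,b_1')\in Q_j$, choose net points $a$ near $a_1$ and $b'$ near $b_1'$. By Lemma 1(ii), $a_i'$ is within $\varepsilon+8h$ of $a_1'$, and $b_j$ is within $\varepsilon+16h$ of $b_1$. Hence

$$\delta(i,j)\le40h\Delta+4\varepsilon+32h.$$

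The remaining entries form a fraction at most $4\alpha r^{d_1+d_2}+\kappa/\min(n,m)$ of the matrix, and each has error at most 2. Apply (6) and take $r=\lceil\alpha^{-1/(2\lambda+d_1+d_2)}\rceil$. ∎

The same proof applies to any fixed induced subgraph of $G$, if one always conditions on the factors of the full matrix.

## Appendix B. Proof of Corollary 1

Suppose all but $\varepsilon N$ vertices have degree at least $D\ge2k^{15}$. Keep each vertex with probability $2k^{15}/D$, and then add every vertex with fewer than $k^{15}$ kept neighbors. The result is a seed set. Taking expectations and using the Chernoff bound, some seed set has

$$|S|\le N\big(2k^{15}/D+e^{-k}+\varepsilon\big).\tag{7}$$

Take $k=\lfloor D^{1/50}\rfloor$, $\alpha=1/k$, and the smallest $h$ allowed by (1). We may assume that $k$ is large and $\varphi\ge1/k$, since otherwise the claim is trivial. By (7) with $\varepsilon=0$,

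$$\kappa\le CNk^{-9}\le\varphi\alpha\min(n,m)/2.$$

So in $G-Z$, the balls around $I$ and $J$ grow by a factor $1+\varphi/2$ per step until each has more than $N/2$ vertices. At that point they meet. Hence $\Delta(\kappa,\alpha)\le C\varphi^{-1}\log k$, and Theorem 1(b) gives the claim. ∎

## Appendix C. Proof of Theorem 2

Couple two factor configurations, with matrices $\Theta$ and $\Theta'$. Given the factors, the two data laws have Kullback–Leibler divergence $\mathrm{KL}=\|\Theta-\Theta'\|_G^2/(2\sigma^2)$. The minimum of their densities integrates to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Thus the two mean squared errors at $(i,j)$ sum to at least

$$\tfrac14\,\mathbb E\Big[(\theta_{i,j}-\theta_{i,j}')^2\exp\big(-\|\Theta-\Theta'\|_G^2/(2\sigma^2)\big)\Big].\tag{8}$$

In both parts below, each configuration is uniform, so the two errors are equal. Put $\rho=\min\{1,L/(4\pi)\}$, and let $u^{(l)}$ denote the $l$-th coordinate of $u$.

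(a) Take $f(u,v)=\rho\cos(2\pi(u^{(1)}-v^{(1)}))$. Let $\psi$ be an optimal potential and let $s=\frac12\min\{1,\sqrt{\mathrm{Res}(i,j)}\}$. At every vertex $x$, add $s\psi_x$ modulo 1 to the first coordinate of the factor. Then $\|\Theta-\Theta'\|_G^2\le\pi^2\rho^2$, and

$$\mathbb E(\theta_{i,j}-\theta'_{i,j})^2=2\rho^2\sin^2(\pi s)\ge8\rho^2s^2.$$

Apply (8).

(b) Put $q=1/(2K+2)$ and $\phi(y)=\sin(2\pi y/q)\,\mathbb I[y\le q]$. Take $f(u,v)=\rho q\,\phi(u^{(1)})\phi(v^{(1)})$. Let $Z$ be the separating set. On the component of $i$ in $G-Z$, replace each first coordinate $y\le q$ by $q-y$. This reverses the sign of $\phi$, so $\theta_{i,j}'=-\theta_{i,j}$.

With probability at least $1/2$, independently of $\theta_{i,j}$, the function $\phi$ vanishes at every vertex of $Z$. On that event $\|\Theta-\Theta'\|_G=0$. Since $\mathbb E\theta_{i,j}^2=\rho^2q^4/4$, the claim follows from (8). ∎

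## Appendix D. Proof of Theorem 3

(a) If (Deg) fails, then along a subsequence a positive fraction of entries have resistance at least $1/D$ for some fixed $D$. Theorem 2(a) rules out completability.

The same theorem shows that completability forces $\sum_lx_ly_l\to1$, where $x_l$ and $y_l$ are the fractions of rows and columns in component $l$. Then $\max_lx_l\to1$, and the maximizing component also has $y_l\to1$. This is (Con).

(b) Under (Deg), the default $k$ tends to infinity, and (1) holds eventually. Since $N\ge k^{50}$, bound (7) gives $\kappa=O(N/k^4)=o(N)$.

We claim that $\Delta(\kappa,\alpha)$ is eventually bounded, for each fixed $\alpha$. Otherwise, along a subsequence, there are sets $Z,I,J$ as in its definition and integers $\ell\to\infty$ with $\mathrm{dist}_{G-Z}(I,J)>\ell$. One of the spheres of radius $1,\dots,\ell$ around $I$ in $G-Z$ has at most $N/\ell$ vertices. Deleting this sphere and $Z$ removes $o(N)$ vertices and separates $I$ from $J$. Both sets have $\Omega(N)$ vertices, which contradicts robust (Con).

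Since $h\to0$, Theorem 1(b) gives

$$\limsup\ \sup\mathbb E[\mathrm{MSE}]\le C\alpha^{2\lambda/(2\lambda+d_1+d_2)}.$$

Let $\alpha\to0$.

(c) Apply (a) and (b) to each sequence $G-Z$ with $|Z|=o(N)$. ∎

## Appendix E. Proof of Theorem 4

**Lower bound.** If $K>\beta N/2$, Theorem 2(a) gives $\mathcal R(G)\ge c/N\ge c/K$. Otherwise, delete a separating set of size $K$. Every remaining component has at least $\beta N/2$ rows and $\beta N/2$ columns. So Theorem 2(b) applies to a constant fraction of the entries.

**Upper bound.** We run Seeded-NN on subgraphs whose size depends only on $K$. We may assume that $K$ is large. Put $k=\lfloor K^{1/100}\rfloor$, $\ell=k^{42}$ and $s=k^{43}$, and take the smallest $h$ allowed by (1).

A connected graph on at most $N$ vertices with minimum degree at least $\beta N/2$ has diameter at most $6/\beta$. Indeed, every third vertex of a shortest path has a neighborhood disjoint from the others. By repeatedly deleting the interior of a shortest path, we can therefore fix, for each pair of vertices, $\ell$ paths of length at most $6/\beta$ with disjoint interiors. For adjacent vertices, we repeat the edge.

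Draw $s$ independent uniform vertices and call them *hubs*. Let $B$ consist of the hubs and the vertices of the fixed paths between them, so that $|B|\le Cs^2\ell$. Call a vertex *attached* if it is adjacent to at least $\beta s/4$ hubs.

A given vertex is unattached with probability at most $e^{-\beta s/16}$. The same bound holds for each vertex on the paths between two hubs, because those paths are independent of the other $s-2$ hubs. Also $s^2/N\le k^{-14}$. Hence we can fix distinct hubs for which all of $B$ is attached and at most $N/k$ vertices are unattached.

Split the attached rows, and the attached columns, into groups of size between $s$ and $2s$. For a row group $I$ and a column group $J$, let $G'$ be the subgraph induced by $B\cup I\cup J$. Its size is polynomial in $k$.

Keeping each hub with probability $8k^{15}/(\beta s)$ shows, as in Appendix B, that $G'$ has a seed set of size at most $Ck^{15}$. For $G'$ we therefore have $\kappa\le Ck^{41}<\ell\le\beta s/4$.

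Let $|Z|\le\kappa$. Any $i\in I\setminus Z$ and $j\in J\setminus Z$ are adjacent to hubs outside $Z$, and one of the $\ell$ paths between those hubs avoids $Z$. So $\mathrm{dist}_{G'-Z}(i,j)\le2+6/\beta$. By Theorem 1(a), the expected MSE on $I\times J$ is at most $C(h^2+\ell/s+e^{-k})$. Estimating the entries of unattached vertices by zero adds $C/k$. The total is at most $CK^{-c}$. ∎

## Appendix F. Proof of Theorem 5

We use block least squares, as in Gao, Lu and Zhou (2015), with a constraint that transfers the fit off the mask. We may assume that $N$ is large. The cut condition implies that every degree is at least $\beta\max(n,m)$. Let $O_{i,i'}$ be the fraction of columns adjacent to both $i$ and $i'$. Put

$$r=\lceil(nm)^{1/(2\lambda+d_1+d_2)}\rceil,\qquad\eta=Lr^{-\lambda},\qquad\gamma=1/\log N.$$

Let $\mathcal T$ be the set of matrices $T_{i,j}=g(z_i,z_j)$, with $z_i\in[r]^{d_1}$ and $z_j\in[r]^{d_2}$, that satisfy two conditions.

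- The table $g$ takes values in $\eta\mathbb Z\cap[-1,1]$ and changes by at most $3\eta$ between adjacent grid points.
- For all rows $i,i'$, at least a fraction $O_{i,i'}-\gamma$ of the columns with any given label are adjacent to both.

Then $\log|\mathcal T|\le C(r^{d_1+d_2}+N\log N)$. Let $\widehat\Theta$ minimize $\sum A_{i,j}(X_{i,j}-T_{i,j})^2$ over $\mathcal T$.

Let $\bar\Theta$ use the true grid cells as labels, with $f$ evaluated at cell centers and rounded toward zero. Then $\|\bar\Theta-\Theta\|_\infty\le2\eta$. Because $|d_1-d_2|<2\lambda$, each true class has expected size at least $N^c$. Bernstein's inequality therefore gives two facts with probability $1-O(1/N)$. First, $\bar\Theta\in\mathcal T$. Second, each column is adjacent to a fraction at least $\beta/2$ of each true row class.

**Error on the mask.** Put $Y_T=\sum A_{i,j}[(X_{i,j}-T_{i,j})^2-\epsilon_{i,j}^2]$ and $s=1/(4\sigma^2+4)$. Integrating over the noise and then over $A$ gives, conditionally on the factors,

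$$\mathbb Ee^{-sY_T}\le e^{-ps\|T-\Theta\|_G^2/4},\qquad\mathbb Ee^{sY_T}\le e^{2s\|T-\Theta\|_G^2}.$$

Apply the first bound with a union bound over $\mathcal T$, and the second to $\bar\Theta$. Since $Y_{\widehat\Theta}\le Y_{\bar\Theta}$, the matrix $E=\widehat\Theta-\bar\Theta$ satisfies, with probability $1-O(1/N)$,

$$\|E\|_G^2\le C\big(nm\eta^2+r^{d_1+d_2}+N\log N\big).\tag{9}$$

**A Poincaré inequality within each class.** We claim that, with probability $1-O(1/N)$, every true row class $I$ satisfies

$$\sum_{i,i'\in I}O_{i,i'}(y_i-y_{i'})^2\ge c\sum_{i,i'\in I}(y_i-y_{i'})^2\quad\text{for all }y\in\mathbb R^I.\tag{10}$$

Split all the rows into two sets $I_0,I_1$, and let $D_0(j),D_1(j)$ count the neighbors of column $j$ in each. Placing each column on its majority side gives a cut of size $\sum_j\min(D_0(j),D_1(j))$. Hence

$$\sum_{i\in I_0,\,i'\in I_1}O_{i,i'}=\frac1m\sum_jD_0(j)D_1(j)\ge\frac\beta2\sum_j\min(D_0(j),D_1(j))\ge\frac{\beta^2}2|I_0||I_1|.$$

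Also $o_i=n^{-1}\sum_{i'}O_{i,i'}$ lies in $[\beta^2,1]$. So the weighted graph $O$ has conductance at least $\beta^2/4$. By Cheeger's inequality, the second eigenvalue of its normalized adjacency matrix is at most $1-\beta^4/32$.

That matrix has the same non-zero eigenvalues as $M=n^{-1}\sum_iw_iw_i^\top/o_i$, where $\sqrt m\,w_i$ is the indicator vector of the neighbors of $i$. Rows join $I$ independently, and $\|w_i\|^2/o_i\le\beta^{-2}$. The scalar and matrix Bernstein inequalities (Tropp, 2012) give, uniformly over classes and rows,

$$\Big\|\frac1{|I|}\sum_{i\in I}\frac{w_iw_i^\top}{o_i}-M\Big\|_{\rm op}=o(1),\qquad\frac1{|I|}\sum_{i'\in I}O_{i,i'}=(1+o(1))\,o_i.$$

On a subspace of codimension one, the left side of (10) is therefore at least $c|I|\sum_io_iy_i^2$. By the Courant–Fischer theorem, the second smallest eigenvalue of this Laplacian form is at least $c|I|$. This is (10).

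**Transfer.** Let $E_i$ be row $i$ of $E$, and put $e_i=\sum_{j\sim i}E_{i,j}^2$. If $i,i'$ lie in the same true class $I$, then $E_i-E_{i'}=\widehat\Theta_i-\widehat\Theta_{i'}$. This vector is constant on each estimated column class. The constraint defining $\mathcal T$ therefore gives

$$(O_{i,i'}-\gamma)\|E_i-E_{i'}\|^2\le\sum_{j\sim i,\ j\sim i'}(E_{i,j}-E_{i',j})^2\le2e_i+2e_{i'}.$$

Summing, and using (10) and $\gamma\to0$,

$$\sum_{i,i'\in I}\|E_i-E_{i'}\|^2\le C|I|\sum_{i\in I}e_i.$$

Average the inequality $E_{i,j}^2\le2E_{i',j}^2+2(E_{i,j}-E_{i',j})^2$ over the at least $\beta|I|/2$ rows $i'\in I$ adjacent to $j$. Summing over $i\in I$ and $j$ gives $\sum_{i\in I}\|E_i\|^2\le C\sum_{i\in I}e_i$. Hence $\|E\|_F^2\le C\|E\|_G^2$, and (9) completes the proof. ∎

## Appendix G. Proof of Theorem 6

(a) Define distortion for the pair $(f,f)$ as for tables. Let $\chi(\eta)$ be the supremum of $\|f(u,\cdot)-f(u',\cdot)\|_\infty$ over all correspondences $P,Q$ with distortion at most $\eta$ and all $(u,u')\in P$.

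If $f$ is rigid, then $\chi(\eta)\to0$ as $\eta\to0$. To see this, take a violating sequence and replace its relations by their closures. The non-empty closed subsets of a compact metric space form a compact space in the Hausdorff metric. A subsequential limit is then a symmetry that contradicts rigidity.

Work on the good event of Appendix A, and take $i,j\notin Z$. Relate $a$ to $a_1$ if $(a,a')\in P_i$ and $(a_1,a')\in P_j$ for some $a'$. Do the same with $Q_i$ and $Q_j$. By (4), these are correspondences with distortion at most $8h$ for $(g^*,g^*)$. Replacing labels by their cells gives distortion at most $10h$ for $(f,f)$. Related rows of $g^*$ are therefore within $\chi(10h)+2h$.

Given $(a,a')\in P_i$ and $(b,b')\in Q_j$, choose $(a_1,a')\in P_j$. Then $|g^*(a_1,b)-\widehat g(a',b')|\le4h$. Hence $\delta(i,j)\le\chi(10h)+6h$, and (6) gives

$$|\widehat\theta_{i,j}-\theta_{i,j}|\le\chi(10h)+35h\qquad(i,j\notin Z).$$

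Under (Deg), $h\to0$ and $|Z|=o(N)$, which proves (a).

(b) If row $i$ has degree at most $D$, resampling $u_i$ gives $\|\Theta-\Theta'\|_G^2\le4D$. Since $f$ depends on $u$, (8) bounds the error at every entry of that row below by a positive constant. The same holds for columns. Along a subsequence, this covers a positive fraction of the entries.

(c) Take a symmetry $(P,Q)$, which we may assume closed, and $(u_0,u_0')\in P$ with $f(u_0,\cdot)\ne f(u_0',\cdot)$. Define a law on $P$ as an equal mixture of three parts:

- a uniform first coordinate with its lexicographically least partner;
- a uniform second coordinate with its lexicographically least partner;
- the point $(u_0,u_0')$.

Both marginals are at least one third of Lebesgue measure. Define a law on $Q$ from the first two parts in the same way.

Give the first block uniform factors. In the second block, draw independent pairs from these laws. One configuration uses the first coordinates and the other uses the second. Both satisfy Assumption 2, and $\|\Theta-\Theta'\|_G=0$. For a row of the second block and a column of the first,

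$$\mathbb E(\theta_{i,j}-\theta'_{i,j})^2\ge\tfrac13\|f(u_0,\cdot)-f(u_0',\cdot)\|_{L^2}^2>0.$$

Apply (8).

(d) Consider the functions with a symmetry that relates two rows at distance at least $1/l$. The compactness argument in (a) shows that this set is closed, for each integer $l$. So the rigid functions form a $G_\delta$ set.

For density, let $f$ attain its maximum at a point with second argument $v_0$, and fix $\tau\in(0,1/2)$. Let $\pi(v)$ move each coordinate of $v$ toward that of $v_0$ by $\tau$, stopping if it arrives. This map is 1-Lipschitz. Put $w(v)=(\tau-\|v-v_0\|_\infty)_+$ and

$$\tilde f(u,v)=(1-\tau)f(u,\pi(v))+\eta\Big(w(v)+\sum_{l=1}^{d_1}u^{(l)}w(v)^{l+1}\Big).$$

For small $\eta>0$, we have $\tilde f\in\mathcal F$ and $\|\tilde f-f\|_\infty\le2\tau+L\tau^\lambda$.

Where $w(v)>0$, we have $\pi(v)=v_0$. There, $\max_u\tilde f(u,v)$ is a strictly increasing function of $w(v)$ and exceeds $(1-\tau)\max f$. Elsewhere it is at most $(1-\tau)\max f$. Every symmetry preserves this maximum, and hence preserves $w$.

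So if a symmetry relates $u$ to $u'$, the polynomial

$$(1-\tau)\big(f(u,v_0)-f(u',v_0)\big)+\eta\sum_{l=1}^{d_1}\big(u^{(l)}-u'^{(l)}\big)w^{l+1}$$

vanishes for all $w\in(0,\tau]$. Thus $u=u'$, and $\tilde f$ is rigid. ∎
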